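# Sharp local recovery bounds for compressed sensing in interior tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local recovery bound controls the error of $\ell_1$ minimization on a prescribed set $T$ of coefficients. Such bounds were proposed with interior tomography in mind, but the existing one grows with the part of the signal outside $T$. The present work proves a bound for the truncated Radon transform that is linear in the noise level $\epsilon$ and in the best $k$-term error on $T$, and has no exterior term. It holds for $k$ up to the order $|T|/\log^3(M/\epsilon)$, where $M$ bounds the mass of the object, and no decoder can improve this order. The same convex program attains, up to logarithms, the minimax error for a piecewise polynomial region of interest of relative radius $r$ seen from $m$ equispaced views. This error is
$$m^{-1/2}+\epsilon^{1/2}+\epsilon^{(2/\pi)\arcsin r}.$$

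## 1. Introduction

Compressed Sensing (CS) recovers a nearly sparse vector $x$ from underdetermined data $y\approx Ax$, with an error controlled by the noise and by the best $k$-term approximation error. Prior knowledge of an index set $T$ can be built in by weighting the $\ell_1$ norm [2, 3]. Najiya, Sonkar and Sastry [1] pointed out that sometimes only $x_T$ is wanted, and they proved a *local* bound on $\|x_T^*-x_T\|_2$ in terms of coherence.

Their motivating example is interior tomography, where only the lines that meet a region of interest (ROI) are measured. These data do not determine a general object in the ROI [4]. They do determine it if it is piecewise constant or piecewise polynomial there, and it can then be found by minimizing a total variation [5, 6, 7].

### 1.1 Motivation for this work

The bound of [1] contains the term $\|x_{T^c}\|_1$. In tomography this is the whole exterior of the object, so the bound does not tend to zero with the noise. The results of [5, 6] allow an arbitrary exterior, but they concern exact data from all angles. This leaves three questions.

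1. Does $\ell_1$ minimization obey a CS-type bound in the ROI with no exterior term?
2. How much sparsity does such a bound need?
3. How much accuracy is lost by truncating the projections?

The present work answers all three for a centred ROI. Section 2 gives the setting and earlier results. Section 3 proves the local recovery bounds. Section 4 shows that they are sharp and compares them with recovery from global data. Section 5 concludes.

## 2. Compressed sensing and the interior problem

Let $B_s$ be the open disc of radius $s$ about the origin. Fix $0<r<1$, an integer $\nu\ge1$, and a measurable set $\Omega$ with
$$B_1\subset\Omega\subset\{p\in B_{R_0}:|p_1|\le1\}.$$
After rotation and scaling, every origin-symmetric convex body has this form. An *object* is a real function $f\in L^2(\Omega)$, extended by zero, and the ROI is $B_r$. Unless stated otherwise, constants $c,C>0$ depend only on $r,\nu,R_0$.

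Put $e_\theta=(\cos\theta,\sin\theta)$, and let $Rf(\theta,t)$ be the integral of $f$ over the line $p\cdot e_\theta=t$. With $\theta_j=\pi j/m$, the measurements and their norm are
$$Af=\big(Rf(\theta_j,\cdot)|_{(-r,r)}\big)_{j=1}^m,\qquad \|y\|^2=\frac\pi m\sum_{j=1}^m\int_{-r}^r|y_j(t)|^2dt .$$

Let $Hv(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(t)}{s-t}dt$. For $u\in C_c^\infty(\mathbb R^2)$, the Fourier slice theorem gives the inversion formula and the Gelfand–Graev formula [4, 16]:
$$u=\mathcal BRu,\qquad \mathcal Bg(p)=\frac1{2\pi}\int_0^\pi (H\partial_tg)(\theta,p\cdot e_\theta)\,d\theta, \tag{1}$$
$$H[u(\cdot,0)](s)=-\frac1{2\pi}\int_{-\pi/2}^{\pi/2}(\partial_tRu)(\theta,s\cos\theta)\,d\theta. \tag{2}$$

We also use the following classical facts.

* **Range theorem** [4, Theorem II.4.2]. Let $g$ be smooth, zero for $|t|\ge b$, and satisfy $g(\theta+\pi,-t)=g(\theta,t)$. Suppose that $\int t^jg\,dt$ is a homogeneous polynomial of degree $j$ in $e_\theta$ for every $j\ge0$. Then $g=Rh$ for a smooth $h$ supported in $\overline{B_b}$.
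* **Markov's inequality** [17]. A real polynomial $Q$ of degree at most $n$ satisfies $\sup|\nabla Q|\le n^2s^{-1}\sup|Q|$ on a disc or interval of radius $s$.
* **Bernstein's inequality.** A trigonometric polynomial $Q$ of degree at most $n$ satisfies $\sup|Q'|\le n\sup|Q|$.

### 2.1 Compressed sensing with a prior region of interest

Let $\psi(p)=c\exp(-1/(1-4|p|^2))$ on $B_{1/2}$ and $\psi=0$ elsewhere, with $\int\psi=1$. This function is of Gevrey order 2, so $|\hat\psi(\xi)|\le Ce^{-c|\xi|^{1/2}}$. Put $\psi_\gamma=\gamma^{-2}\psi(\cdot/\gamma)$ and $\phi_\gamma=\psi_\gamma*\psi_\gamma$.

On a grid of spacing $\delta=1/N$, define the coefficient vector $x=Df$ by
$$x_q=\delta^2\,\nabla^\nu(\phi_\delta*f)(q),\qquad q\in\delta\mathbb Z^2,$$
where $\nabla^\nu$ lists the partial derivatives of order $\nu$. For a margin $0<d\le r/2$, put
$$\rho=r-d,\qquad T=\delta\mathbb Z^2\cap B_\rho .$$
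Write $\|x_S\|_1=\sum_{q\in S}|x_q|$ and $\sigma_k(x_T)=\min_{|S|\le k}\|x_{T\setminus S}\|_1$. For $\nu=1$, the quantity $\|x_T\|_1$ is a discrete total variation of $f$ in $B_\rho$.

Let $\mathcal K$ be a convex set of objects of $L^1$ norm at most $M$. We study the convex problem
$$(P_T)\qquad \min\ \|(D\tilde f)_T\|_1\quad\text{subject to}\quad \tilde f\in\mathcal K,\quad \|y-A\tilde f\|\le\epsilon .$$
This is weighted $\ell_1$ minimization with weight 1 on $T$ and weight 0 outside. In [1, 2, 3] the smaller weight is placed on $T$ instead.

### 2.2 Previous work

The result of [1] can be written as follows.

**Theorem 2.1** (Najiya et al. [1]). *Let $A$ be a matrix with unit columns and coherence $\mu$, and let $\|y-Ax\|_2\le\epsilon$. Let $T_0$ support the best $k$-term approximation of $x$, and put $t=|T|$ and $t_0=|T\cap T_0|$. Let $x^*$ minimize, under the same data constraint, the $\ell_1$ norm with weight $w\in[0,1]$ on $T$ and weight 1 elsewhere. If $\Theta=1+\mu+w\mu\sqrt t-\mu t-2w\mu\sqrt{tt_0}>0$, then*
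$$\|x_T^*-x_T\|_2\le\frac2\Theta\Big(\sqrt{1+(t-1)\mu}\;\epsilon+\mu\sqrt t\,\big(w\|x_{T\setminus T_0}\|_1+\|x_{T^c}\|_1\big)\Big).$$

For the interior problem itself, the closest earlier result is that of Katsevich, Katsevich and Wang [8]. They prove a stability estimate when $f$ is a single polynomial on the ROI. Alaifari, Defrise and Katsevich [10] describe this as the only case with an explicit estimate known to them.

Klann, Quinto and Ramlau [9] prove uniqueness for piecewise constant objects and convergence of a weighted wavelet regularization. Goossens, Labate and Bodmann [11] obtain ROI error bounds under a robust width assumption. Alberti et al. [12] prove CS bounds for finitely many *untruncated* projections.

Several ideas used below are known.

* The contribution of the missing lines is analytic in the ROI [7, 13].
* Exact $\ell_1$ recovery follows when the unknown disturbance cannot concentrate on small sets. This is Logan's phenomenon [14].
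* Formula (2) is combined with Nevanlinna's two-constants theorem in [15, 8].
* A concentrated null vector defeats every decoder [18].

To my knowledge, the linear bound (4), its sharp sparsity threshold, and the minimax rate have not appeared in the literature.

## 3. Local recovery bounds

Put $\omega(s)=\frac2\pi\arcsin s$. The main result is the following.

**Theorem 3.1.** *There is a constant $C_*$ with the following property. Let $0<\epsilon\le M$ and $\ell\ge\max\{1,\log(NM/\epsilon)\}$, and suppose that*
$$N\ge C_*(\ell/d)^2,\qquad m\ge C_*N\ell^2,\qquad k\le \frac{N^2}{C_*(\ell/d)^3}. \tag{3}$$
*Let $f\in\mathcal K$ and $\|y-Af\|\le\epsilon$. Let $f^*$ solve $(P_T)$, and put $x=Df$ and $x^*=Df^*$. Then*
$$\|x_T^*-x_T\|_1\le CN^{\nu+1/2}\epsilon+4\,\sigma_k(x_T). \tag{4}$$
*Moreover, with $\eta=\epsilon+\sigma_k(x_T)$, there is a polynomial $\Pi$ of degree less than $\nu$ such that, on $B_\rho$,*
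$$|\phi_\delta*(f^*-f)-\Pi|\le CN^{\nu+2}\eta,\qquad |\Pi|\le CN^{\nu+2}M\,(\eta/M)^{\omega(\rho/(1+\delta))}. \tag{5}$$

The exterior enters (4) only through the logarithm in (3). The proof uses three lemmas. The first shows that a nearly invisible object is close, in the ROI, to a polynomial of logarithmic degree.

**Lemma 3.2.** *There is a constant $C_1$ with the following property. Let $h$ be an object with $\|h\|_{L^1}\le2M$ and $\|Ah\|\le2\epsilon$, where $0<\epsilon\le M$. Suppose that*
$$0<\gamma\le d/4,\qquad \ell\ge\log\frac M{\gamma\epsilon},\qquad m\ge C_1\ell^2/\gamma .$$
*Put $g=R(\psi_\gamma*h)$ and $g_1=g\,\mathbf 1_{|t|<r-\gamma}$.*

*(a) We have $\|g_1\|_{L^2((0,\pi)\times\mathbb R)}\le C\epsilon$.*

*(b) On $B_\rho$ we have $\phi_\gamma*h=P+E+Z$. Here $P$ is a polynomial of degree at most $n=\lceil C_1\ell/d\rceil$, $\|Z\|_{C^\nu(B_\rho)}\le\epsilon$, and for $0\le j\le\nu+2$,*
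$$\|\nabla^jE\|_{L^2(\mathbb R^2)}\le C\gamma^{-j-1/2}\epsilon,\qquad \|\nabla^jE\|_\infty\le C\gamma^{-j-3/2}\epsilon .$$

**Proof:** (a) Write $\hat\psi$ also for its radial profile. By the slice theorem,
$$g(\theta,t)=\frac1{2\pi}\int_{\mathbb R}\hat\psi(\gamma\xi)\,\hat h(\xi e_\theta)\,e^{i\xi t}\,d\xi .$$
Let $V$ be the same integral restricted to $|\xi|\le m/(4R_0)$. For real $\theta$, the function $V$ is real, and
$$|g|+|V|\le CM/\gamma,\qquad |g-V|\le C(M/\gamma)e^{-c\sqrt{m\gamma}} .$$
Also $V$ is entire in $\theta$, with $|V|\le C(M/\gamma)e^{(m/4)\sinh 1}$ when $|\operatorname{Im}\theta|\le1$.

Hence $I(\theta)=\int_{|t|<r-\gamma}V(\theta,t)^2dt$ is entire and $\pi$-periodic, and it is bounded by $C(M/\gamma)^2e^m$ on that strip. Its Fourier coefficient at $e^{2ij\theta}$ is therefore at most $C(M/\gamma)^2e^{m-2|j|}$. Only nonzero multiples $j$ of $m$ contribute to the error of the $m$-point trapezoidal rule, so
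$$\Big|\int_0^\pi I\,d\theta-\frac\pi m\sum_jI(\theta_j)\Big|\le C(M/\gamma)^2e^{-m}.$$

Next, $g(\theta_j,\cdot)=\kappa*Rh(\theta_j,\cdot)$, where $\kappa=R\psi_\gamma$ is a probability density on $[-\gamma/2,\gamma/2]$. Young's inequality gives $\frac\pi m\sum_j\|g_1(\theta_j,\cdot)\|_2^2\le\|Ah\|^2$. Altogether,
$$\|g_1\|_2^2\le4\epsilon^2+C(M/\gamma)^2e^{-c\sqrt{m\gamma}}\le C\epsilon^2$$
when $C_1$ is large.

(b) By (1), $\phi_\gamma*h=\mathcal B(\kappa*g)$. Put $E=\mathcal B(\kappa*g_1)$, so that $\hat E(\xi e_\theta)=\hat\psi(\gamma\xi)\hat g_1(\theta,\xi)$. In polar coordinates,
$$\|\nabla^jE\|_2^2\le C\int_0^\pi\!\!\int_{\mathbb R}|\xi|^{2j+1}|\hat\psi(\gamma\xi)|^2|\hat g_1|^2\,d\xi\,d\theta\le C\gamma^{-2j-1}\epsilon^2 .$$
The uniform bound follows from $\|\nabla^jE\|_\infty\le C\iint|\xi|^{j+1}|\hat\psi(\gamma\xi)||\hat g_1|$ and the Cauchy–Schwarz inequality.

The function $g_2=\kappa'*(g-g_1)$ vanishes for $|t|<r-d/2$, and $\|g_2(\theta,\cdot)\|_1\le CM/\gamma$. Expanding the Hilbert kernel in a geometric series gives, for $p\in B_\rho$,
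$$(\phi_\gamma*h-E)(p)=-\frac1{2\pi^2}\sum_{j\ge0}\int_0^\pi(p\cdot e_\theta)^j\int\frac{g_2(\theta,t)}{t^{j+1}}\,dt\,d\theta .$$
Let $P$ be the sum over $j\le n$, and let $Z$ be the rest. Since $\rho/(r-d/2)\le e^{-d/2}$,
$$\|Z\|_{C^\nu(B_\rho)}\le\frac{CM}\gamma\sum_{j>n}j^\nu e^{-jd/2}\le CM\gamma^{-\nu-2}e^{-nd/4}\le C\epsilon\,e^{(\nu+2-C_1/4)\ell}.$$
As $\ell\ge\log8$, this is at most $\epsilon$ when $C_1$ is large. ∎

The second lemma limits how much a polynomial can concentrate on the grid.

**Lemma 3.3.** *Let $n\ge1$ and $N\ge32n^2/r$. Every real vector-valued polynomial $Q$ of degree at most $n$ satisfies*
$$\sup_{B_\rho}|Q|\le Cn^3\,\delta^2\sum_{q\in T}|Q(q)| .$$

**Proof:** Taking a component in a suitable direction and normalizing, assume that $Q$ is scalar, that $|Q|\le1$ on $B_\rho$, and that $Q(p^0)=1$ for some $p^0\in\overline{B_\rho}$. Use rotated coordinates in which $p^0=(s_0,0)$ with $s_0\ge0$. Put $\tau=\rho/(8n^2)$ and $s=\min(s_0,\rho-\tau)$.

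Markov's inequality gives $Q(s,0)\ge7/8$. Bernstein's inequality then gives $Q\ge3/4$ on the arc
$$\{(s\cos\alpha,(\rho-\tau)\sin\alpha):|\alpha|\le1/(8n)\}.$$
Every disc of radius $\tau$ centred on this arc lies in $B_\rho$, and $Q\ge5/8$ on it by Markov's inequality.

The arc has height at least $c/n$, so it carries at least $cn$ disjoint such discs. Since $\tau\ge2\delta$, each contains at least $cN^2n^{-4}$ grid points. Thus $\sum_{q\in T}|Q(q)|\ge cN^2n^{-3}$. ∎

The third lemma controls the polynomial part that $D$ does not see. For $0<s<1$ and $|\zeta|<1$, define
$$W_s(\zeta)=\omega(s)+\frac2\pi\sum_{l\ge1}\frac{\sin(l\pi\omega(s))}l(-\zeta^2)^l .$$
Comparing Fourier series shows that $\operatorname{Re}W_s$ is the harmonic measure of the arcs $\{|\zeta|=1,\ |\operatorname{Re}\zeta|<s\}$. For $0<\tau<1$, summing the series gives
$$W_s(-i\tau)=\omega(s)+\frac2\pi\arctan\frac{\tau^2\sin\pi\omega(s)}{1-\tau^2\cos\pi\omega(s)}\ \ge\ \omega(s). \tag{6}$$

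**Lemma 3.4.** *Let $1\le b\le2$ and $1\le j\le\nu$. Let $v$ be real, smooth and supported in $[-b,b]$. Suppose that $|v^{(j)}|+|Hv^{(j)}|$ is at most $M'$ on $\mathbb R$ and at most $\eta'\le M'$ on $[-\rho,\rho]$. Then*
$$|v(0)|\le CM'(\eta'/M')^{\omega(\rho/b)} .$$

**Proof:** Let $F(z)=\frac1{\pi i}\int\frac{v(t)}{t-z}dt$. Its boundary values on the two sides of $[-b,b]$ are $\pm v+iHv$. Those of $F^{(j)}$ are $\pm v^{(j)}+iHv^{(j)}$, and $F^{(j)}(z)=O(|z|^{-j-1})$ at infinity. Hence
$$\zeta\mapsto\zeta^{-j-1}F^{(j)}\big(\tfrac b2(\zeta+\zeta^{-1})\big)$$
is holomorphic in the unit disc and continuous on its closure. On the circle it is bounded by $M'$, and by $\eta'$ where $|\operatorname{Re}\zeta|\le\rho/b$.

The point $\zeta=-i\tau$ corresponds to $z=it$ with $t=\frac b2(\tau^{-1}-\tau)$, and then $\tau\le b/(b+t)$. The two-constants theorem and (6) give
$$|F^{(j)}(it)|\le M'(\eta'/M')^{\omega(\rho/b)}\Big(\frac b{b+t}\Big)^{j+1},\qquad t>0 .$$
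Integrating $j$ times from $i\infty$, we get
$$|v(0)|\le|F(i0)|\le\frac1{(j-1)!}\int_0^\infty t^{j-1}|F^{(j)}(it)|\,dt,$$
and the claim follows. ∎

**Proof of Theorem 3.1:** Put $h=f^*-f$ and $u=\phi_\delta*h$. For large $C_*$, Lemma 3.2 applies with $\gamma=\delta$, and Lemma 3.3 applies to $Q=\nabla^\nu P$. On $T$ write $x^*-x=a+e$, where
$$a_q=\delta^2Q(q),\qquad e_q=\delta^2\nabla^\nu(E+Z)(q).$$

Apply the Sobolev inequality on the square of side $\delta$ about each $q$, and sum over $q$:
$$\delta^2\sum_{q\in T}|\nabla^\nu E(q)|^2\le C\sum_{j=0}^2\delta^{2j}\|\nabla^{\nu+j}E\|_2^2\le CN^{2\nu+1}\epsilon^2 .$$
Since $\delta^2|T|\le C$, the Cauchy–Schwarz inequality gives $\|e_T\|_1\le CN^{\nu+1/2}\epsilon$.

Let $S\subset T$ attain $\sigma_k(x_T)$. By Lemma 3.3 and (3),
$$\|a_S\|_1\le k\delta^2\sup_{B_\rho}|Q|\le Ckn^3N^{-2}\|a_T\|_1\le\tfrac14\|a_T\|_1 .$$
Since $f$ is feasible,
$$\|x_T\|_1\ge\|x_T^*\|_1\ge\|x_S\|_1-\|a_S\|_1+\|a_{T\setminus S}\|_1-\|x_{T\setminus S}\|_1-\|e_T\|_1 .$$
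Therefore $\|a_T\|_1\le4\sigma_k(x_T)+2\|e_T\|_1$, which proves (4).

For (5), note that $n^3\le N^{3/2}$. Lemma 3.3 then gives $|Q|\le CN^{\nu+2}\eta$ on $B_\rho$. With the uniform bounds on $E$ and $Z$, we obtain
$$|\nabla^\nu u|\le CN^{\nu+2}\eta\quad\text{on }B_\rho . \tag{7}$$
Let $\Pi$ be the Taylor polynomial of $u$ at $0$ of degree $\nu-1$. The first inequality in (5) follows from (7).

Now let $|\alpha|=\nu$ and $U=\partial^\alpha u$. For $|t|\le\rho$,
$$|\partial_tRU(\theta,t)|\le|\kappa^{(\nu+1)}*g_1(\theta,\cdot)(t)|\le CN^{\nu+3/2}\|g_1(\theta,\cdot)\|_2 .$$
By (2), Lemma 3.2(a) and (7),
$$|U(\cdot,0)|+|H[U(\cdot,0)]|\le CN^{\nu+2}\eta\quad\text{on }[-\rho,\rho].$$
On all of $\mathbb R$, the left side is at most $\|\hat U\|_{L^1}\le CN^{\nu+2}M$.

For each multi-index $\beta$ with $|\beta|<\nu$, apply Lemma 3.4 to $v=\partial^\beta u(\cdot,0)$, with
$$j=\nu-|\beta|,\quad b=1+\delta,\quad M'=CN^{\nu+2}M,\quad \eta'=CN^{\nu+2}\min(\eta,M).$$
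This bounds every coefficient of $\Pi$ and proves the second inequality in (5). ∎

**Remark 3.5.** The proof uses only that $f^*$ is feasible and costs no more than $f$. For $\mathcal K=\{|\tilde f|\le1\}$, a minimizer exists by weak compactness.

**Remark 3.6.** For nonnegative objects, no mass bound has to be assumed. If $m\ge C$, each point of $\Omega$ lies in at least $cm$ of the measured strips. So $\|\tilde f\|_{L^1}\le C\|A\tilde f\|$ whenever $\tilde f\ge0$. The theorem therefore covers the program whose only side constraint is nonnegativity, with $M=C(\|y\|+\epsilon)$.

We now apply Theorem 3.1 to the standard model of interior tomography. Let $\mathcal F_L$ consist of the objects with $|f|\le1$ for which there is a closed edge set $\Gamma$ such that:

* $f$ is a polynomial of degree less than $\nu$ on each component of $B_r\setminus\Gamma$;
* the set $\{p\in B_r:\operatorname{dist}(p,\Gamma)\le s\}$ has area at most $Ls$ for every $s>0$.

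The edges are unknown and may have corners and junctions. Outside the ROI, $f$ is only bounded.

**Theorem 3.7.** *Let $\epsilon\ge0$, and put*
$$\omega=\omega(r),\qquad \bar\epsilon=\max(\epsilon,m^{-1/\omega}),\qquad \lambda=\log(1/\bar\epsilon).$$
*Suppose that $\lambda$ exceeds a constant depending on $r,\nu,R_0,L$. Let $f\in\mathcal F_L$ and $\|y-Af\|\le\epsilon$. Let $f^*$ solve $(P_T)$ with $\mathcal K=\{|\tilde f|\le1\}$, tolerance $\bar\epsilon$, $d=1/\lambda$ and $N=\lambda^7$. Put $\gamma=\bar\epsilon+\lambda^3/m$. Then*
$$\|\phi_\gamma*f^*-f\|_{L^2(B_{r-1/\lambda})}\le\lambda^C\big(m^{-1/2}+\epsilon^{1/2}+\epsilon^{\omega}\big). \tag{8}$$
*The term $\epsilon^\omega$ can be dropped if the error is measured modulo polynomials of degree less than $\nu$.*

**Proof:** For $q\in T$, the entry $x_q$ vanishes unless $\operatorname{dist}(q,\Gamma)\le\delta$. The grid squares about these points lie in $B_r$ and within distance $2\delta$ of $\Gamma$. So there are at most $k=\lfloor2LN\rfloor$ such points, and $\sigma_k(x_T)=0$.

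Take $M=|\Omega|$ and $\ell=3\lambda$. Since $m\ge e^{\omega\lambda}$, condition (3) holds for large $\lambda$. Also $\omega(\rho/(1+\delta))\ge\omega-C/\lambda$. With $h=f^*-f$, the bounds (5) become
$$|\phi_\delta*h-\Pi|\le\lambda^C\bar\epsilon,\qquad|\Pi|\le\lambda^C\bar\epsilon^{\,\omega}\qquad\text{on }B_\rho .$$
Convolution with $\phi_\delta$ has a uniformly bounded inverse on polynomials of degree less than $\nu$. So $\phi_\gamma*\Pi=\phi_\delta*\Pi_1$ for such a polynomial $\Pi_1$, with $|\Pi_1|\le\lambda^C\bar\epsilon^{\,\omega}$ on $B_\rho$.

For large $\lambda$ we have $\gamma\le\delta$, and Lemma 3.2 applies at scale $\gamma$ with the same $\ell$. It gives $\phi_\gamma*h=P+E+Z$, with $\deg P\le C\lambda^2$ and $\|E\|_2\le C\bar\epsilon^{1/2}$. On $B_{\rho-\delta}$,
$$\phi_\delta*(P-\Pi_1)=\phi_\gamma*(\phi_\delta*h-\Pi)-\phi_\delta*(E+Z).$$
The right side is at most $\lambda^C\bar\epsilon^{1/2}$ in absolute value, because $\|\phi_\delta\|_2\le CN$. Since $\delta\lambda^4$ is small, Markov's inequality gives
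$$\sup_{B_\rho}|P-\Pi_1|\le2\sup_{B_{\rho-\delta}}|\phi_\delta*(P-\Pi_1)| .$$
Hence $\|\phi_\gamma*h-\Pi_1\|_{L^2(B_\rho)}\le\lambda^C\bar\epsilon^{1/2}$.

It remains to estimate the smoothing error. Let $s(p)=\operatorname{dist}(p,\Gamma\cup\partial B_r)$. On the disc of radius $s(p)$ about $p$, the object is a polynomial bounded by 1. Markov's inequality gives
$$|\phi_\gamma*f-f|(p)\le C\min(1,\gamma/s(p)).$$
The set $\{p\in B_r:s(p)\le t\}$ has area at most $(L+2\pi)t$. Therefore $\|\phi_\gamma*f-f\|_{L^2(B_r)}^2\le C(L+1)\gamma$.

Both claims now follow from $\bar\epsilon\le\epsilon+m^{-1}$ and $\bar\epsilon^{\,\omega}\le\epsilon^\omega+m^{-1}$. ∎

## 4. Sharpness and comparison of local and global bounds

This section shows that the restrictions of Section 3 apply to every reconstruction method.

### 4.1 Comparison of bounds on $k$

In this subsection the margin $d$ is fixed, and constants may depend on it.

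**Theorem 4.1.** *For every $C_0\ge1$ there is $C^*$ with the following property. Suppose that*
$$\ell=\log(M/\epsilon)\ge C^*,\qquad C^*\ell^2\le N\le e^{\ell/C^*},$$
*and that either*

*(i) $k\ge C^*N^2/\ell^3$, with $m$ arbitrary, or*

*(ii) $m\le\min(N,k)/C^*$.*

*Then no map $\Delta$ satisfies*
$$\|\Delta(Af)-x_T\|_1\le C_0\big(N^{\nu+1/2}\epsilon+\sigma_k(x_T)\big),\qquad x=Df,$$
*for all objects with $\|f\|_{L^1}\le M$.*

**Proof:** It suffices to find $f$ with $Af=0$, $\|f\|_{L^1}\le M$ and
$$\|x_T\|_1>C_0\big(2N^{\nu+1/2}\epsilon+\sigma_k(x_T)\big). \tag{9}$$
Indeed, the asserted bounds for $f$ and for the zero object would then contradict the triangle inequality.

*Case (i), step 1: a concentrated polynomial.* Let $1\le n\le\ell$ be an integer. Define a polynomial $Q$ of degree $2n-2$ by
$$Q(\rho\cos\alpha)=\Big(\frac{\sin(n\alpha/2)}{n\sin(\alpha/2)}\Big)^4,\qquad 0\le\alpha\le\pi .$$
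This value is at least $c$ for $\alpha\le1/n$, and it is at most $\min\{1,(\pi/(n\alpha))^4\}$ for all $\alpha$.

The cap $\{p\in B_\rho:p_1\ge\rho\cos\alpha\}$ has width comparable to $\alpha^2$ and height comparable to $\alpha$. Since $N\ge C^*n^2$, it contains between $cN^2\alpha^3$ and $CN^2\alpha^3$ grid points when $\alpha\ge1/n$. Summing over dyadic ranges of $\alpha$ gives, for each $\Lambda\ge1$, a set $S\subset T$ with
$$|S|\le\frac{C\Lambda^3N^2}{n^3},\qquad \delta^2\sum_{q\in T}Q(q_1)\ge\frac c{n^3},\qquad \delta^2\sum_{q\in T\setminus S}Q(q_1)\le\frac C{\Lambda n^3}. \tag{10}$$

Put $n_1=2n+\nu$, and give the polynomials of degree at most $n_1$ the uniform norm on $[-\rho,\rho]$. By Taylor's formula and Markov's inequality, convolution with $R\phi_\delta$ differs from the identity on this space by at most $e^{\delta n_1^2/\rho}-1\le\frac12$ in norm. So there is $a(s)=\sum_{j\le n_1}a_js^j$ with
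$$(R\phi_\delta*a)^{(\nu)}=Q,\qquad |a|\le2\ \text{ on }[-\rho,\rho].$$
In particular $|a_j|\le C^n$.

*Step 2: an invisible object close to $a(p_1)$.* Fix a nonzero $\beta\in C_c^\infty((r,1))$ with $\beta\ge0$, scaled so that
$$X(z)=\int\frac{\beta(t)}{t^2-z^2}\,dt$$
satisfies $c\le X\le1$ on $[-r,r]$. This function is even and is $O(|z|^{-2})$ at infinity. It is holomorphic off $\pm\operatorname{supp}\beta$ and smooth up to the real axis from either side.

For a large integer $C'$, put $J=C'n_1$ and
$$\chi=\sum_{j=n_1+1}^J\binom JjX^j(1-X)^{J-j}.$$
On $[-r,r]$, the quantity $1-\chi$ is a lower binomial tail, so it is at most $2^{n_1}(1-X/2)^J$. Also $\chi'=J\binom{J-1}{n_1}X^{n_1}(1-X)^{J-1-n_1}X'$. Thus
$$|1-\chi|+|\chi'|\le CJ\,2^{n_1}e^{-cJ}\quad\text{on }[-r,r]. \tag{11}$$

Let $U_j(\theta)=\sum_{l=0}^je^{i(j-2l)\theta}$, and define
$$Y(\theta,z)=\sum_{j\le n_1}\frac{2a_j}{j+1}z^{j+1}U_j(\theta),\qquad g(\theta,t)=-Y(\theta,t)\operatorname{Im}\chi(t+i0).$$
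The function $g$ is smooth and supported in $r<|t|<1$, and $g(\theta+\pi,-t)=g(\theta,t)$. Since $Y\chi=O(|z|^{-n_1-1})$, Cauchy's formula gives
$$Y(\theta,z)\chi(z)=\frac1\pi\int\frac{g(\theta,t)}{z-t}\,dt .$$
The same decay shows that the moments $\int t^jg\,dt$ vanish for $j<n_1$. For $j\ge n_1$, they are trigonometric polynomials of degree at most $j$ with the parity of $j$. Hence they are homogeneous polynomials of degree $j$ in $e_\theta$.

By the range theorem, $g=Rh$ for some $h\in C_c^\infty(B_1)$, and $Ah=0$ for every $m$.

Expanding $(p\cdot e_\theta)^j$ in exponentials shows that $\frac1\pi\int_0^\pi(p\cdot e_\theta)^jU_j\,d\theta=p_1^j$. Since $Hg=Y\chi$ on $[-r,r]$, formula (1) yields
$$h(p)-a(p_1)=\frac1{2\pi}\int_0^\pi\partial_z\big[Y(\chi-1)\big](\theta,p\cdot e_\theta)\,d\theta,\qquad p\in B_r .$$
By (11), we can fix $C'$ so that this is at most $e^{-n}$ in absolute value. On $[-1,1]$ we have $Hg=Y\operatorname{Re}\chi(\cdot+i0)$. So (1) also gives $\|h\|_{L^1}\le e^{C_2n}$, with $C_2\ge1$ independent of $n$, $N$ and $\Lambda$.

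*Step 3: choice of parameters.* By (10) and the approximation just proved, whenever $k\ge C\Lambda^3N^2/n^3$,
$$\|(Dh)_T\|_1\ge\frac c{n^3}-CN^\nu e^{-n},\qquad \sigma_k((Dh)_T)\le\frac C{\Lambda n^3}+CN^\nu e^{-n}.$$
Take $n=\lfloor\ell/(2C_2)\rfloor$ and $f=\epsilon e^{\ell/2}h$. Then $\|f\|_{L^1}\le M$.

Choose $\Lambda$ large in terms of $C_0$, and then choose $C^*$ large. Condition (i) gives the required lower bound on $k$. Since $N\le e^{\ell/C^*}$, both $N^\nu e^{-n}$ and $N^{\nu+1/2}e^{-\ell/2}$ are at most $1/(\Lambda n^3)$. This proves (9).

*Case (ii).* Fix $p^*\in B_1$ with $\nabla^\nu\phi_1(p^*)\ne0$. Let $q$ be a grid point nearest to $\frac\rho2e_{\pi/(2m)}$. Place a very narrow nonnegative bump of mass $M/(2m)$ at $q-\delta p^*$. Let $f$ be the sum of its $2m$ images under the group generated by the reflections in the lines $\mathbb Re_{\theta_j}$, each signed by the determinant.

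Then $f$ is odd under each of these reflections, so $Af=0$. The vector $x_T$ has at most $50m\le k$ nonzero entries. Since $m\le N/C^*$, only the original bump contributes to $x_q$. Hence $|x_q|\ge cMN^\nu/m\ge cMN^{\nu-1}$, which gives (9). ∎

Since $|T|\asymp N^2$, Theorems 3.1 and 4.1 together show that, in this range and with enough views, the largest admissible sparsity is
$$k\asymp\frac{|T|}{\log^3(M/\epsilon)} .$$
At this sparsity, the number of views in (3) is optimal up to a power of $\ell$.

### 4.2 Comparison of bounds on error

Fix $0<\rho_0<r$ and $L\ge60$, and let constants depend on them. The minimax local error is
$$\mathcal E(m,\epsilon)=\inf_\Delta\ \sup\big\{\|\Delta(y)-f\|_{L^2(B_{\rho_0})}:f\in\mathcal F_L,\ \|y-Af\|\le\epsilon\big\},$$
where $\Delta$ ranges over all reconstruction maps.

**Theorem 4.2.** *For $m\ge1$ and $0\le\epsilon\le e^{-2}$,*
$$\mathcal E(m,\epsilon)\ge c\Big(m^{-1/2}+\epsilon^{1/2}+\frac{\epsilon^{\omega(r)}}{\log^{3/2}(1/\epsilon)}\Big),$$
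*where the last term is read as $0$ when $\epsilon=0$. Hence (8) is optimal up to a power of $\lambda$.*

**Proof:** If $f\in\mathcal F_L$ and $\|Af\|\le\epsilon$, then both $f$ and $-f$ are consistent with $y=0$. So $\mathcal E\ge\|f\|_{L^2(B_{\rho_0})}$. We give one such $f$ for each term, assuming $\epsilon>0$ for the last two.

*First term.* In polar coordinates $(|p|,\alpha)$, let $f=\operatorname{sign}\sin m\alpha$ on the annulus $\frac{\rho_0}2<|p|<\frac{\rho_0}2(1+\frac1m)$, and let $f=0$ elsewhere. Its edges are two circles and $2m$ segments of length less than $1/(2m)$, so $f\in\mathcal F_L$. It is odd under reflection in each line $\mathbb Re_{\theta_j}$, so $Af=0$. Its norm is at least $cm^{-1/2}$.

*Second term.* Put $a=\rho_0^2/2$, and let $0<\gamma<a/2$. Let $f=1$ where $a-\gamma<|p|^2<a$, let $f=-1$ where $a<|p|^2<a+\gamma$, and let $f=0$ elsewhere. With $s=a-t^2$,
$$|Rf|=2\big|2s_+^{1/2}-(s-\gamma)_+^{1/2}-(s+\gamma)_+^{1/2}\big|\le C\gamma^2(\gamma+|s|)^{-3/2}.$$
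Thus $\|Af\|\le C\gamma$, while $\|f\|_2=\sqrt{2\pi\gamma}$. Take $\gamma=c\epsilon$.

*Third term.* Put $\ell=\log(1/\epsilon)\ge2$. For $z\notin[-1,1]$, define $\zeta$ by $z=\frac12(\zeta+\zeta^{-1})$ and $|\zeta|<1$. Set
$$\Phi(z)=\zeta^4e^{-\ell W_r(\zeta)},\qquad G(z)=\int_z^\infty\Phi .$$
The function $\Phi$ is even, satisfies $|\Phi|\le1$, and is $O(|z|^{-4})$ at infinity. It is real on the real axis outside $[-1,1]$, and its boundary values on $(-r,r)$ have modulus $\epsilon$.

Hence $G$ is single-valued, odd and $O(|z|^{-3})$, and it is 1-Lipschitz in the upper half-plane. Write $G_+$ for its boundary value from above. Then $v=\operatorname{Im}G_+$ is even, vanishes outside $[-1,1]$, and satisfies $|v|\le1$.

Integration along the imaginary axis gives $G_+(0)=iv_0$, where
$$v_0=\frac12\int_0^1(\tau^2+\tau^4)\,e^{-\ell W_r(-i\tau)}\,d\tau .$$
The series for $W_r$ gives $W_r(-i\tau)\le\omega(r)+2\tau^2$ when $\tau^2\le\frac12$. Restricting the integral to $\tau\le\ell^{-1/2}$ bounds $v_0$ from below, and $G'=-\Phi$ controls $G_+$ on $[-r,r]$:
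$$v_0\ge c\,\ell^{-3/2}\epsilon^{\omega(r)},\qquad |G_+(s)-iv_0|\le\epsilon\quad\text{for }|s|\le r. \tag{12}$$

Let $h(p)=v(|p|)$ and $0<t<r$. The function $G(z)\,z/\sqrt{z^2-t^2}$ is holomorphic in the upper half-plane and is $O(|z|^{-3})$. Its singularities at $\pm t$ are integrable, so its integral over $\mathbb R$ vanishes. Taking imaginary parts,
$$Rh(\theta,t)=\int_{|s|>t}\frac{v(s)\,|s|}{\sqrt{s^2-t^2}}\,ds=\int_{-t}^t\frac{s\operatorname{Re}G_+(s)}{\sqrt{t^2-s^2}}\,ds .$$
By (12), this is at most $2\epsilon$ in absolute value.

Now replace $h$ by the constant $v_0$ on $B_r$. By (12), each line integral changes by at most $2\epsilon$. The resulting object $h_1$ satisfies $\|Ah_1\|\le4\sqrt{2\pi}\,\epsilon<11\epsilon$. So $f=h_1/11$ belongs to $\mathcal F_L$, has $\|Af\|\le\epsilon$, and equals $v_0/11$ throughout the ROI. ∎

**Remark 4.3.** With untruncated projections, the minimax error is $m^{-1/2}+\epsilon^{1/2}$ up to logarithms. The first two examples above still give the lower bound. For the upper bound, take any $f^*$ with $|f^*|\le1$ that fits the data, and take $\gamma$ as in Theorem 3.7. The proof of Lemma 3.2 then has $g_1=g$, so $\phi_\gamma*(f^*-f)=E$. The smoothing error is estimated as before.

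So, up to logarithms, truncation adds exactly the term $\epsilon^{\omega(r)}$. For piecewise constant objects this term affects only one number, the common offset of the grey values. It is dominated by $\epsilon^{1/2}$ if and only if $r\ge1/\sqrt2$. For a circular object, this means that the ROI covers at least half of its area.

## 5. Conclusion

The present work has proved a local recovery bound for interior tomography that has the usual form of a CS estimate and no exterior term. The order of the largest admissible sparsity and the minimax rate for piecewise polynomial regions have been determined, and a convex program attains both. The results concern a centred ROI, equispaced views and worst-case noise. They do not give the exact powers of the logarithm in (8), the rate up to the boundary of the ROI, or the rate for an off-centre ROI.
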